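\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{reTrace}{Lemma \ref{lem:trace}}
\newtheorem*{reRounds}{Lemma \ref{lem:rounds}}
\newtheorem*{reCore}{Lemma \ref{lem:core}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\hgt}{\mathsf{height}}

\title{Learning Heuristics for A* with Reopening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heuristics for A* search are often learned from sample instances, and the standard way to bound the number of samples required is through the pseudo-dimension. For heuristics given by a table of values on $n$ vertices, Sakaue and Oki (2022) proved a lower bound of $\Omega(n)$ and an upper bound of $O(n^2\log n)$, and posed the problem of closing the gap.
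We show that for standard A*, which reopens vertices and may run for exponentially many steps, the answer is $\Theta(n\log n)$. The upper bound holds for arbitrary nonnegative real edge weights, for inadmissible heuristics, and for every bounded measure of the execution.
For heuristics that depend affinely on $p$ parameters we prove a bound of $O(p\log^2 n)$, show that it is tight for $p\le n^{0.99}$, and extend it to neural networks.
The upper bounds rest on a structural result: the entire execution of A* is determined by $n$ orderings of the vertices.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A* \cite{HNR} finds a path in a weighted graph with the help of a heuristic, which estimates the distance from each vertex to the goal. When many related instances must be solved, it is natural to fit the heuristic to a sample of them. We then need to know that its performance on the sample predicts its performance on new instances. The usual tool for such guarantees is the pseudo-dimension.

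\begin{definition}[Pseudo-dimension]
A class of functions with values in $[0,H]$ \emph{shatters} $x_1,\dots,x_N$ if there are reals $z_1,\dots,z_N$ such that every subset of $\{1,\dots,N\}$ equals $\{i: f(x_i)\ge z_i\}$ for some $f$ in the class. The \emph{pseudo-dimension} is the largest size of a shattered set.
\end{definition}

If the pseudo-dimension is $d$, then $O((H/\varepsilon)^2(d+\log(1/\delta)))$ independent samples suffice, with probability $1-\delta$, for the sample mean of every function in the class to be within $\varepsilon$ of its expectation \cite{LLS}.\footnote{This statement carries the customary measurability conditions. Our own results are combinatorial and need none.}

Sakaue and Oki \cite{SO} studied the pseudo-dimension of A* when the heuristic is an arbitrary table of $n$ numbers. They placed it between $\Omega(n)$ and $O(n^2\log n)$ and left the gap as an open problem. They also asked for better bounds on restricted classes of heuristics. The difficulty is that A* compares heuristic values after adding path lengths to them. There are exponentially many path lengths, and the ones that appear depend on the outcomes of earlier comparisons. Moreover, A* reopens a vertex whenever it finds a shorter path to it, so a single execution can be exponentially long \cite{Martelli}.

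In this work we close the gap for A* with reopening. We give
(1) a description of every execution by $n$ orderings of the vertices;
(2) an upper bound for parametrized heuristics that is only polylogarithmic in the size of the graph;
(3) an $O(n\log n)$ upper bound for tables;
(4) lower bounds matching (2) and (3).
Each upper bound builds on the step before it, so the rest of this introduction goes through the steps in order. Section \ref{sec:related} covers related work. Complete proofs appear in Sections \ref{sec:defs}--\ref{sec:lower}, and Section \ref{sec:discussion} discusses the scope of the results.

\subsection{Model}

We use the model of \cite{SO}. Fix a set $V$ of $n\ge2$ vertices and a total order on $V$ for breaking ties. An \emph{instance} $x$ consists of a simple directed graph on $V$, real edge weights $w\ge0$, a start vertex $s$, and a goal $t$ reachable from $s$. A \emph{heuristic} is any vector $\rho\in\R^V$. Algorithm \ref{alg:astar} specifies A*.

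\begin{algorithm}[h]
\caption{A* with heuristic $\rho$}\label{alg:astar}
\begin{algorithmic}[1]
\State $g_s\gets0$, \ $g_v\gets\infty$ for $v\ne s$, \ $\Open\gets\{s\}$.
\Loop
\State Select the $v\in\Open$ that minimizes $g_v+\rho_v$, breaking ties by the fixed order.
\State \textbf{if} $v=t$ \textbf{then return} the path given by the parent pointers.
\State Remove $v$ from $\Open$. \Comment{$v$ is \emph{expanded}}
\For{each edge $(v,u)$ with $g_v+w(v,u)<g_u$}
\State $g_u\gets g_v+w(v,u)$, \ $\mathrm{parent}(u)\gets v$.
\State Put $u$ in $\Open$, even if it was expanded before.
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

The \emph{trace} of $\rho$ on $x$ is the sequence of selected vertices. Together with $x$, it determines the state of the algorithm at every step. A \emph{measure} is any function that maps an instance and a trace to $[0,H]$. Examples are the cost of the returned path and the number of iterations, each truncated at $H$. Once a measure is fixed, each heuristic defines a function on instances, and the pseudo-dimension of a family of heuristics is that of these functions.

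Our lower bounds give a strong form of shattering.

\begin{definition}[Well shattered]
A set $X$ of instances is \emph{well shattered} by a family of heuristics if for each $Y\subseteq X$ some member has measure at least $2H/3$ on $Y$ and at most $H/3$ on $X\setminus Y$.
\end{definition}

Under the uniform distribution on such a set, any sample of at most $|X|/10$ instances admits a heuristic whose sample mean is at most $H/3$ and whose expectation is at least $0.6H$. Thus $\Omega(|X|)$ samples are necessary for uniform convergence to accuracy $H/4$.

\subsection{Contributions}

\textbf{A tight b{ound} for tables.} Theorem \ref{thm:table} determines the pseudo-dimension up to a constant factor. Logarithms are in base two, and all implied constants are absolute.

\begin{theorem}\label{thm:table}
Consider the family $\R^V$ of all heuristics.
\begin{enumerate}
\item On any $N$ instances, the family produces at most $(Nn^{O(1)})^n$ distinct tuples of traces. Its pseudo-dimension is therefore $O(n\log n)$ for every measure.
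\item For $n\ge32$, the family well shatters $\Omega(n\log n)$ instances with a common goal and integer weights of size $O(n^2)$. This holds both for the returned cost and for the number of iterations, each with a suitable $H$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Parametrized heuristics.} On large state spaces, heuristics are computed from features by a model with far fewer than $n$ parameters. Theorem \ref{thm:param} shows that the dependence on $n$ is then polylogarithmic. Here each $\theta\in\R^p$ specifies a heuristic $\rho(x,\theta)$ for every instance $x$, and the dependence on $x$ is arbitrary.

\begin{theorem}\label{thm:param}
The following bounds hold for every measure.
\begin{enumerate}
\item If each $\rho_v(x,\theta)$ is a polynomial of degree at most $D\ge1$ in $\theta$, the pseudo-dimension is $O(p\log n\log(Dn))$.
\item If $\rho_v(x,\theta)$ is the output, on features of $(x,v)$, of a ReLU network with weights $\theta$, $L$ layers and $U$ units, the pseudo-dimension is $O(p(L+\log n)\log(nU))$.
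\end{enumerate}
\end{theorem}

\noindent\textbf{The second logarithm is necessary.} For affine families, Theorem \ref{thm:param} gives $O(\log^2n)$ per parameter, whereas tables need only $O(\log n)$ per parameter. Theorem \ref{thm:affine} shows that this difference is real.

\begin{theorem}\label{thm:affine}
For $n\ge32p$ there is an affine map $\rho:\R^p\to\R^V$, independent of the instance, whose image well shatters $\Omega(p\log^2(n/p))$ instances. The measure is the returned cost, with a suitable $H$.
\end{theorem}

\subsection{Preliminary terminology and definitions}

Fix an instance and a heuristic. We write $\ell(P)$ for the total weight, or \emph{length}, of a walk $P$. A \emph{path} is a walk with no repeated vertex.

\begin{definition}[Height and barrier]
The \emph{height} of a walk $P=(v_0,\dots,v_k)$ is
\[
\hgt(P):=\max_{1\le j\le k}\big(\ell(v_0,\dots,v_j)+\rho_{v_j}\big),
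\]
or $-\infty$ if $k=0$. For $u\ne c$, the \emph{barrier} $\beta(c,u)$ is the least height of a walk from $c$ to $u$, or $\infty$ if there is no such walk.
\end{definition}

Deleting a cycle from a walk does not increase its height, so every finite barrier is attained by a path.

\begin{definition}[Chain and profile]
A \emph{rooted instance} is an instance with a chosen vertex $c$. Its reach set at level $F\in\R$ is
\[
\Reach(F,\rho):=\{u\ne c:\beta(c,u)\le F\},
\]
and its \emph{chain} is the family $\{\Reach(F,\rho):F\in\R\}$. The \emph{profile} of $\rho$ on an instance is the list of its $n$ chains, one for each root.
\end{definition}

A chain is a nested family of at most $n$ sets, starting with the empty set. It records exactly the ordering, with ties, of the vertices reachable from $c$ by their barriers. It does not record the values of the barriers.

We always work with finitely many instances at a time. Let $\Lambda$ be the finite set of lengths of their walks with at most $2n$ edges. We call $\rho$ \emph{generic} if $\ell+\rho_u\ne\ell'+\rho_v$ whenever $u\ne v$ and $\ell,\ell'\in\Lambda$. Every heuristic can be made generic without changing its traces (Lemma \ref{lem:ties}).

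\subsection{Determining executions from orderings}

Lemma \ref{lem:trace} lets us count profiles instead of traces.

\begin{lemma}\label{lem:trace}
Two generic heuristics with the same profile on an instance have the same trace on it.
\end{lemma}

To see why, take two open vertices $a$ and $b$, and let $c$ be the vertex at which the search paths leading to them separate. We show that A* can select $a$ only if $\beta(c,a)\le\beta(c,b)$. The length of the shared part of the two paths, which may take exponentially many values, plays no role. Reopening is essential here, because it guarantees that improvements propagate along every walk of sufficiently small height.

\subsection{Computing orderings in few rounds}

A \emph{comparison} asks for the sign ($-$, $0$ or $+$) of $(\ell+\rho_u)-(\ell'+\rho_v)$, for given vertices $u,v$ and lengths $\ell,\ell'\in\Lambda$. Lemma \ref{lem:rounds} says that little adaptivity is needed to find a profile.

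\begin{lemma}\label{lem:rounds}
For each instance there is a deterministic procedure that finds the profile of any heuristic in $\lceil\log n\rceil$ rounds. Each round makes at most $n^{17}$ comparisons, chosen from the answers in earlier rounds.
\end{lemma}

The procedure doubles the number of edges it allows in a walk in each round. For a family with $p$ parameters, the answers in one round on $N$ instances can be described with about $p\log(Nn)$ bits. Summing over the rounds gives Theorem \ref{thm:param}.

\subsection{Removing a logarithm by sampling}

Theorem \ref{thm:param} already gives $O(n\log^2n)$ for tables. To reach $O(n\log n)$, we first show that the profiles on any number of instances can be recovered from just $n$ reach sets. We then count these.

\begin{lemma}\label{lem:core}
Fix at most $n$ rooted instances, with repetition allowed. Call a tuple $(S_j)_j$ \emph{realizable} if, for a single heuristic $\rho$, each $S_j$ belongs to the chain of the $j$th rooted instance. There are $2^{O(n\log n)}$ realizable tuples.
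\end{lemma}

Each reach set is certified by one threshold on each entry $\rho_v$. A random sample of $k$ of the sets confines every entry to an interval, and only about $n/k$ of the thresholds of another set fall inside these intervals. If we round each entry to a random endpoint of its interval, that other set survives with probability about $2^{-n/k}$. The rounded heuristic has just $k$ unknown parameters, namely the levels of the sampled sets, so Lemma \ref{lem:rounds} applies to it at a cost of $O(k\log^2n)$ bits. We let $k$ double until it reaches $n/\log n$, where both costs are $O(n\log n)$.

\section{Related Work}\label{sec:related}

The closest work is that of Sakaue and Oki \cite{SO}, whose model and question we adopt. Besides their general bounds, they prove $O(n^2\log d)$ for graphs of degree $d$ and $O(n\log(nW))$ for integer weights at most $W$. Their method cuts the space of heuristics by one hyperplane for every comparison that A* could make. For an affine family with $p$ parameters, that count gives $O(pn\log n)$. Theorem \ref{thm:table} removes the dependence on the weights and shows that their bound for polynomially bounded weights is tight. Futuhi and Sturtevant \cite{FS} obtain $O(n\log n)$ under additional assumptions on the graphs, and smaller bounds for learned pattern databases. This line of work belongs to data-driven algorithm design \cite{GR,Balcan}.

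Martelli \cite{Martelli} showed that reopening can cause exponentially many expansions. The least possible maximum of $g+\rho$ along a path from the start is a classical tool for analyzing best-first search \cite{BM,DP}. Our barriers are this quantity taken from every root, and Lemma \ref{lem:progress} is a standard invariant from that literature. What we add is that the orderings of the barriers determine the whole trace.

Several of our techniques have earlier sources. Counting sign patterns in successive rounds is the method used for neural networks by Bartlett, Maiorov and Meir \cite{BMM}, building on \cite{Warren,GJ}. The doubling in Lemma \ref{lem:rounds} follows the idea of Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths \cite{Gusfield}. The recursion behind Theorem \ref{thm:affine} is in the spirit of the matching lower bounds \cite{Carstensen,MS}, although in our setting the edge weights do not vary with the parameter. Describing a region by a few tight constraints is a form of sample compression \cite{LW}. The random ordering in Lemma \ref{lem:core} uses the kind of analysis developed for geometric sampling by Clarkson and Shor \cite{CS}, and it resembles the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}.

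\section{Additional definitions and terminology}\label{sec:defs}

This section disposes of ties, gives a local description of reach sets, and records the counting bound that we use.

\paragraph{Ties.} Lemma \ref{lem:ties} builds the tie-breaking rule into the heuristic.

\begin{lemma}\label{lem:ties}
For every $\rho$ there is a generic $\rho^\circ$ with the same traces on the given instances. The answer to any comparison for $\rho^\circ$ is determined by its answer for $\rho$.
\end{lemma}
\begin{proof}
Identify $V$ with $\{1,\dots,n\}$ in the tie-breaking order and put $\rho_v^\circ=\rho_v+\varepsilon v$. There are finitely many comparisons. For small $\varepsilon>0$, every nonzero answer is unchanged, and every zero answer becomes the sign of $u-v$. The finite values $g_v$ in Algorithm \ref{alg:astar} are lengths of paths (see (F2) in Section \ref{sec:trace}), so A* makes the same selections.
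\end{proof}

\paragraph{Reach sets.} Fix a rooted instance with root $c$. For $S\subseteq V\setminus\{c\}$ and $v\ne c$, let $d_S(v)$ be the least length of a walk from $c$ to $v$ whose interior vertices all lie in $S$, or $\infty$ if there is none. Put $d_S(c)=\infty$. The function $d_S$ does not depend on $\rho$. Lemma \ref{lem:cert} shows that a reach set is certified by one inequality for each vertex.

\begin{lemma}\label{lem:cert}
For all $S$, $F$ and $\rho$,
\[
\Reach(F,\rho)=S\quad\Longleftrightarrow\quad S=\{v:d_S(v)+\rho_v\le F\}.
\]
\end{lemma}
\begin{proof}
Write $A=\Reach(F,\rho)$ and $B=\{v:d_S(v)+\rho_v\le F\}$.

First we show that $S\subseteq B$ implies $B\subseteq A$. For $v\in B$, take a path attaining $d_S(v)$. Its prefix ending at an interior vertex $y$ has length $d_S(y)$, and $y\in S\subseteq B$. So the path has height at most $F$.

Suppose $A=S$. A path from $c$ of height at most $F$ has all its later vertices in $A=S$, so $A\subseteq B$. The first step then gives $B=A=S$.

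Suppose $B=S$. The first step gives $S\subseteq A$. Conversely, follow a path from $c$ of height at most $F$. If the vertices between $c$ and $y$ lie in $S$, then $y\in B=S$. By induction the endpoint lies in $S$, so $A\subseteq S$.
\end{proof}

Lemma \ref{lem:gate} identifies the vertex responsible for each step of a chain.

\begin{lemma}\label{lem:gate}
Let $\rho$ be generic, let $S\subsetneq S'$ be consecutive sets of the chain, and let $F$ be the common barrier of the vertices in $S'\setminus S$. Then $d_S$ has a unique minimizer $z$ on $S'\setminus S$, and
\[
F=d_S(z)+\rho_z=d_{S'}(z)+\rho_z=\min_{v\notin S}\big(d_S(v)+\rho_v\big).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cert}, as the level rises the reach set stops being $S$ exactly at $\min_{v\notin S}(d_S(v)+\rho_v)$. This minimum therefore equals $F$. By genericity it is attained at a unique vertex $z$. Since $d_{S'}(z)\le d_S(z)$, Lemma \ref{lem:cert} gives $z\in S'$.

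Let $v\in S'\setminus S$ with $v\ne z$, and let $P$ be a path from $c$ to $v$ of height at most $F$. Its first vertex $y\ne c$ outside $S$ satisfies $d_S(y)+\rho_y\le F$, so $y=z$. Hence
\[
d_S(z)\le\ell(P)\le F-\rho_v<d_S(v),
\]
and $z$ is the unique minimizer of $d_S$ on $S'\setminus S$. Finally, a walk to $z$ with interior in $S'$ has a first vertex in $S'\setminus S$, so its length is at least $d_S(z)$. Thus $d_{S'}(z)=d_S(z)$.
\end{proof}

We call $z$ the \emph{gate} of the step from $S$ to $S'$. Both $z$ and $d_S(z)$ can be read from $S$ and $S'$ without knowing $\rho$.

\paragraph{Counting answers.} We use Warren's theorem \cite{Warren} in the form given by Goldberg and Jerrum \cite{GJ}: if $M\ge p$, then $M$ polynomials of degree at most $D\ge1$ on $\R^p$ realize at most $(8eDM/p)^p$ sign vectors in $\{-,0,+\}^M$. Applying this once for each history of earlier answers gives the following.

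\begin{lemma}\label{lem:count}
Suppose a deterministic procedure examines $\theta\in\R^p$ in $r$ rounds. In each round it asks for the signs of at most $M$ polynomials of degree at most $D$, chosen from the earlier answers. If $M\ge p$ and $D\ge1$, the procedure has at most $(8eDM/p)^{pr}$ possible outputs.
\end{lemma}

\section{From orderings to executions}\label{sec:trace}

In this section we prove Lemma \ref{lem:trace}. Because a vertex may be expanded many times, we distinguish its successive values.

Each assignment of a finite number to $g_v$ creates a \emph{label} at $v$. Its \emph{value} is the assigned number, and its \emph{priority} is its value plus $\rho_v$. Its \emph{parent} is the label being expanded, so the labels form a tree rooted at the label of $s$. A label \emph{waits} from its creation until it is selected or a newer label is created at the same vertex. Three facts follow from Algorithm \ref{alg:astar}.

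\begin{itemize}
\item[(F1)] Successive labels at one vertex have strictly decreasing values.
\item[(F2)] A label and its ancestors spell out a walk from $s$ whose length is the label's value. Values do not decrease along this walk, so by (F1) it is a path. In particular, the algorithm terminates.
\item[(F3)] At the start of an iteration, $\Open$ is the set of vertices with a waiting label. Every other vertex $v$ with $g_v<\infty$ has been expanded with its current value, so $g_u\le g_v+w(v,u)$ for all edges $(v,u)$.
\end{itemize}

Lemma \ref{lem:progress} says that A* exhausts all walks below a given height before it selects a label at that height.

\begin{lemma}\label{lem:progress}
Suppose a label at $c$ with value $\gamma$ has been expanded, and a later iteration selects a label of priority $f$. If $u\ne c$ and $\gamma+\beta(c,u)<f$, then $g_u+\rho_u<f$ at the start of that iteration.
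\end{lemma}
\begin{proof}
Let $(c,v_1,\dots,v_k)$ be a path to $u$ of height $\beta(c,u)$, with prefix lengths $\ell_1,\dots,\ell_k$. The expansion at $c$ ensures $g_{v_1}\le\gamma+\ell_1$. If $g_{v_j}\le\gamma+\ell_j$, then
\[
g_{v_j}+\rho_{v_j}\le\gamma+\beta(c,u)<f,
\]
so $v_j\notin\Open$. For $j<k$, (F3) now gives $g_{v_{j+1}}\le\gamma+\ell_{j+1}$. The claim follows by induction.
\end{proof}

\begin{reTrace}[Restatement]
Two generic heuristics with the same profile on an instance have the same trace on it.
\end{reTrace}
\begin{proof}
Suppose not, and consider the first iteration in which the heuristics $\rho$ and $\rho'$ differ. Say $\rho$ selects $a$ and $\rho'$ selects $b\ne a$. Both executions have built the same tree of labels, and the waiting labels at $a$ and $b$ are leaves of it. Let their lowest common ancestor be at vertex $c$, with value $\gamma$. By (F2), $c\notin\{a,b\}$. The labels strictly below this ancestor on the way to the two leaves form two disjoint nonempty \emph{branches}.

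\textbf{The highest label.} Under $\rho$, let $e$ have the largest priority on the two branches. Suppose $e$ was selected in an earlier iteration. At that time the first unselected label of the other branch had been created. It was waiting, because it is either selected later or still waiting now. Two waiting labels lie at different vertices, so by genericity this label had strictly larger priority than $e$, a contradiction. Hence $e$ is one of the two leaves. As $\rho$ selects $a$, it is the leaf at $b$.

\textbf{Comparing barriers.} Let $m$ be a label of largest priority under $\rho$ on the branch of $a$, and let $f$ be that priority. We claim
\begin{equation}\label{eq:sandwich}
\gamma+\beta(c,a)\le f\le\gamma+\beta(c,b).
\end{equation}
The branch spells out a path from $c$ to $a$ of height $f-\gamma$, which gives the first inequality. The label $m$ is selected in the current iteration or an earlier one. If the second inequality failed, Lemma \ref{lem:progress} would give $g_b+\rho_b<f$ at that time, and hence also now. This contradicts the previous paragraph.

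\textbf{Equal barriers.} By \eqref{eq:sandwich}, $\beta(c,a)\le\beta(c,b)$ under $\rho$. By symmetry, the reverse inequality holds under $\rho'$. The two heuristics have the same chain at $c$, so the barriers are equal under both, and $a$ and $b$ enter this chain in the same step $S\subsetneq S'$. Let $z$ be its gate. Then \eqref{eq:sandwich} and Lemma \ref{lem:gate} give
\[
f-\gamma=d_S(z)+\rho_z .
\]
The value of $m$ minus $\gamma$ is the length of a path. By genericity, $m$ therefore lies at $z$ and has value $\gamma+d_S(z)$. The same argument for $\rho'$ finds a label at $z$ with this value on the branch of $b$. These are two distinct labels with the same vertex and value, contradicting (F1).
\end{proof}

\section{Parametrized heuristics}

We now show how to compute a profile in few rounds, and then deduce Theorem \ref{thm:param}.

\subsection{Lists of undominated walks}

A walk \emph{dominates} another walk with the same endpoints if neither its length nor its height is larger. For concatenations,
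\[
\ell(PQ)=\ell(P)+\ell(Q),\qquad \hgt(PQ)=\max\{\hgt(P),\ \ell(P)+\hgt(Q)\}.
\]
Replacing either part by a dominating walk thus gives a dominating walk. Lemma \ref{lem:pareto} bounds the number of walks we must keep.

\begin{lemma}\label{lem:pareto}
Fix $\rho$, vertices $c,u$ and an integer $h\ge1$. Among the pairs $(\ell(P),\hgt(P))$ for walks $P$ from $c$ to $u$ with at most $h$ edges, at most $nh$ are coordinatewise minimal.
\end{lemma}
\begin{proof}
If $u=c$, the empty walk dominates all others, so assume $u\ne c$. Let $A_j(v,F)$ be the least length of a walk from $c$ to $v$ with at most $j$ edges and height at most $F$. Then $A_j(c,F)=0$, and $A_0(v,F)=\infty$ for $v\ne c$. For $v\ne c$ and $j\ge1$, put
\[
M=\min_{(y,v)\text{ an edge}}\big(A_{j-1}(y,F)+w(y,v)\big).
\]
We have $A_j(v,F)=M$ if $M+\rho_v\le F$, and $A_j(v,F)=\infty$ otherwise.

By induction on $j$, the whole array $(A_j(v,F))_{j\le h,\,v}$ is determined by which of its entries are finite. The set of finite entries grows with $F$, so at most $(n-1)h+1\le nh$ arrays occur. Distinct minimal pairs $(\ell,F)$ have distinct lengths, and each satisfies $\ell=A_h(u,F)$.
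\end{proof}

\begin{reRounds}[Restatement]
For each instance there is a deterministic procedure that finds the profile of any heuristic in $\lceil\log n\rceil$ rounds. Each round makes at most $n^{17}$ comparisons, chosen from the answers in earlier rounds.
\end{reRounds}
\begin{proof}
\textbf{Procedure.} For $h=1,2,4,\dots$ and each pair $(c,u)$ we maintain a list of at most $nh$ walks from $c$ to $u$, each with at most $h$ edges. The invariant is that every walk from $c$ to $u$ with at most $h$ edges is dominated by one in the list. For $h=1$, the list consists of the empty walk if $c=u$, and otherwise of the edge $(c,u)$ if it exists.

While $h<n$, we perform one round. Its \emph{candidates} are all concatenations of two listed walks. For every nonempty prefix $P$ of a candidate, ending at $v$, consider the number $\ell(P)+\rho_v$, and compare all pairs of these numbers. The answers determine the order of the heights of the candidates. Their lengths are already known. For each $(c,u)$, keep one candidate for each minimal pair of length and height, choosing by a fixed rule. Then double $h$.

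\textbf{Correctness.} A walk with at most $2h$ edges splits into two walks with at most $h$ edges, so some candidate dominates it. The minimal pairs among candidates are therefore the minimal pairs among all these walks, and Lemma \ref{lem:pareto} bounds the size of the new lists. The candidates of the last round dominate all paths. That round thus determines which barriers are finite and how they are ordered.

\textbf{Number of comparisons.} A round has at most $n^3(nh)^2\le n^7$ candidates, each with fewer than $2n$ edges. There are at most $2n^8$ prefixes and at most $2n^{16}\le n^{17}$ comparisons.
\end{proof}

\subsection{Pseudo-dimension}

\begin{proof}[Proof of Theorem \ref{thm:param}]
Suppose $N\ge p$ instances are shattered. Then at least $2^N$ tuples of traces occur on them.

\textbf{Polynomial families.} Run the procedure of Lemma \ref{lem:rounds} on all the instances in parallel, using the generic heuristic $\rho(x,\theta)^\circ$ on instance $x$. By Lemma \ref{lem:ties}, each comparison is answered by the sign of a polynomial of degree at most $D$ in $\theta$. By Lemmas \ref{lem:trace} and \ref{lem:ties}, the output determines the traces. With $r=\lceil\log n\rceil$ and $A=8eDn^{17}$, Lemma \ref{lem:count} gives
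\[
2^N\le(AN/p)^{pr}.
\]
For $y=N/(pr)$ this reads $y\le\log(Ar)+\log y$. Since $\log y\le y/2+1$,
\begin{equation}\label{eq:solve}
N\le2pr\big(\log(Ar)+1\big),
\end{equation}
which is $O(p\log n\log(Dn))$.

\textbf{Networks.} Add $L$ initial rounds. Round $j$ asks for the signs of the pre-activations of layer $j$ on all $Nn$ inputs $(x,v)$. Given the earlier answers, these are polynomials of degree at most $j$ in the weights. After these rounds, every heuristic value is a known polynomial of degree at most $L$, and we continue as before. Thus \eqref{eq:solve} holds with $r=L+\lceil\log n\rceil$ and $A=8eLUn^{17}$. The claim follows because $L\le U$.
\end{proof}

\section{Tables}

This section proves the upper bound in Theorem \ref{thm:table}. We first count tuples of reach sets, and then reduce the count of profiles to that count.

\subsection{Counting tuples of reach sets}

\begin{reCore}[Restatement]
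Fix at most $n$ rooted instances, with repetition allowed. Call a tuple $(S_j)_j$ \emph{realizable} if, for a single heuristic $\rho$, each $S_j$ belongs to the chain of the $j$th rooted instance. There are $2^{O(n\log n)}$ realizable tuples.
\end{reCore}
\begin{proof}
Adding rooted instances cannot decrease the count, so assume there are exactly $n$.

\textbf{Witnesses.} For each realizable tuple, fix a heuristic $\rho$ and levels $F_1,\dots,F_n$ that produce it. Write $d_j$ for the function $d_{S_j}$ of the $j$th rooted instance, and define the \emph{thresholds}
\[
\tau_{j,v}:=F_j-d_j(v)\in\R\cup\{-\infty\}.
\]
By Lemma \ref{lem:cert}, $v\in S_j$ if and only if $\rho_v\le\tau_{j,v}$. By the same lemma, for any heuristic $\hat\rho$,
\begin{equation}\label{eq:survive}
S_j=\{v:\hat\rho_v\le\tau_{j,v}\}\quad\Longrightarrow\quad S_j\text{ belongs to the $j$th chain of }\hat\rho .
\end{equation}
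There are finitely many tuples. We may therefore fix $\eta\in(0,1]$ and $Z$, common to all of them, with the following properties: $\rho_v\ge\tau_{j,v}+\eta$ whenever $v\notin S_j$, and all entries $\rho_v$ and all finite thresholds have absolute value at most $Z-1$.

\textbf{Ambiguous pairs.} Let $I$ and $J$ be disjoint sets of indices. For a realizable tuple put
\begin{align*}
U_v&:=\min\{\tau_{i,v}:i\in I,\ v\in S_i\},\\
L_v&:=\max\{\tau_{i,v}:i\in I,\ v\notin S_i,\ d_i(v)<\infty\},
\end{align*}
with $U_v=Z$ or $L_v=-Z$ when the corresponding set is empty. Then
\[
L_v+\eta\le\rho_v\le U_v.
\]
Call $(j,v)\in J\times V$ \emph{ambiguous} if $L_v<\tau_{j,v}<U_v$. Let $a(I,J)$ be the number of ambiguous pairs.

\textbf{Counting extensions.} Fix the sets $(S_i)_{i\in I}$ and an integer $a\ge0$. Let $\mathcal E$ consist of the values of $(S_j)_{j\in J}$ over all realizable tuples that have these sets on $I$ and satisfy $a(I,J)\le a$. We claim that, for an absolute constant $C$,
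\begin{equation}\label{eq:extend}
|\mathcal E|\le 2^a\cdot n^{|J|}\cdot2^{C|I|\log^2n}.
\end{equation}

For $\sigma\in\{0,1\}^{J\times V}$ and each $j\in J$, define a heuristic $\hat\rho^{\,j}$ by
\[
\hat\rho^{\,j}_v=\begin{cases}L_v+\eta&\text{if }\sigma_{j,v}=0,\\ U_v&\text{if }\sigma_{j,v}=1.\end{cases}
\]
The functions $d_i$ for $i\in I$ are fixed. Hence, for fixed $\sigma$, these heuristics are functions of the $|I|$ real numbers $(F_i)_{i\in I}$ alone. Let $\mathcal E_\sigma$ be the set of tuples $(S_j)_{j\in J}$ for which some choice of these numbers puts every $S_j$ in the $j$th chain of $\hat\rho^{\,j}$.

We first bound $|\mathcal E_\sigma|$. One round of at most $n^3$ affine sign queries about $(F_i)_{i\in I}$ identifies indices attaining every $L_v$ and $U_v$. After that round, each $\hat\rho^{\,j}$ is a known affine function of $(F_i)_{i\in I}$. Lemma \ref{lem:rounds} then finds all $|J|$ chains in $\lceil\log n\rceil$ more rounds of at most $n^{18}$ queries. By Lemma \ref{lem:count}, at most
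\[
(8en^{18})^{|I|(1+\lceil\log n\rceil)}\le2^{C|I|\log^2n}
\]
tuples of chains occur. This also holds for $I=\emptyset$, where there is only one. Each chain has at most $n$ sets, so $|\mathcal E_\sigma|\le n^{|J|}2^{C|I|\log^2n}$.

Now take a member of $\mathcal E$, together with a realizable tuple that yields it, and choose $\sigma$ uniformly at random. Say that $\hat\rho^{\,j}_v$ is \emph{correct} if the inequality $\hat\rho^{\,j}_v\le\tau_{j,v}$ holds exactly when $v\in S_j$. There are three cases.
\begin{itemize}
\item If $\tau_{j,v}\ge U_v$, then $v\in S_j$ and both choices are correct.
\item If $\tau_{j,v}\le L_v$, then $v\notin S_j$ and both choices are correct.
\item If $(j,v)$ is ambiguous, then $L_v+\eta$ is correct when $v\in S_j$, and $U_v$ is correct when $v\notin S_j$.
\end{itemize}
So all entries are correct with probability at least $2^{-a}$. In that event \eqref{eq:survive} places the member in $\mathcal E_\sigma$. Summing over $\mathcal E$ gives $2^{-a}|\mathcal E|\le\mathbb E_\sigma|\mathcal E_\sigma|$, which proves \eqref{eq:extend}.

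\textbf{A random order.} Let $q=\lfloor\log(n/\log n)\rfloor$, so that $0\le q\le\log n$. Put $k_b=2^b-1$ for $0\le b\le q$, and $k_{q+1}=n$. Order the indices uniformly at random. For $0\le b\le q$, let $I_b$ be the first $k_b$ indices and $J_b$ the next $k_{b+1}-k_b$. Write $a_b=a(I_b,J_b)$.

Fix a realizable tuple, a vertex $v$, and a position in block $J_b$, and let $j$ be the index in that position. If $(j,v)$ is ambiguous, then within $I_b\cup\{j\}$ the index $j$ is either the unique minimizer of $\tau_{i,v}$ subject to $v\in S_i$, or its unique maximizer subject to $v\notin S_i$. Conditioned on the set $I_b\cup\{j\}$, the index $j$ is uniform in that set. The probability that $(j,v)$ is ambiguous is therefore at most $2/(k_b+1)$.

For $b<q$ we have $|J_b|=k_b+1$, so $\mathbb E[a_b]\le2n$. For the last block, $k_q+1>n/(2\log n)$, so $\mathbb E[a_q]\le4n\log n$. Hence $\mathbb E[\sum_ba_b]\le6n\log n$. By Markov's inequality and averaging over tuples, there is one order under which at least half of the realizable tuples satisfy
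\[
\sum_ba_b\le12n\log n.
\]

\textbf{The total.} Fix this order. There are at most $(12n\log n+1)^{q+1}=2^{O(\log^2n)}$ vectors $(a_0,\dots,a_q)$ obeying this bound. For each of them, apply \eqref{eq:extend} to the blocks $J_0,\dots,J_q$ in turn. Since $\sum_b|J_b|=n$ and $\sum_b|I_b|\le2^{q+1}\le2n/\log n$, the number of tuples with this vector is at most
\[
2^{12n\log n}\cdot n^n\cdot2^{2Cn\log n}.
\]
Multiplying by twice the number of vectors completes the proof.
\end{proof}

\subsection{From reach sets to profiles}

For a generic $\rho$, let $\Sigma(\rho)$ be the system of all inequalities
\begin{equation}\label{eq:system}
d_S(u)+y_u<d_S(v)+y_v
\end{equation}
in $y\in\R^V$ that hold at $y=\rho$. Here we range over the given instances, all roots, all sets $S$ in the corresponding chain of $\rho$, and all $u\ne v$ for which $d_S(u)$ and $d_S(v)$ are finite. Lemma \ref{lem:system} shows that this system certifies the profiles.

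\begin{lemma}\label{lem:system}
Every solution of $\Sigma(\rho)$, generic or not, has the same profiles as $\rho$.
\end{lemma}
\begin{proof}
Fix a rooted instance. Let $\emptyset=S_0\subsetneq\dots\subsetneq S_k$ be its chain under $\rho$, with gates $z_1,\dots,z_k$. Using Lemma \ref{lem:gate}, put
\[
F_j(y):=d_{S_{j-1}}(z_j)+y_{z_j}=d_{S_j}(z_j)+y_{z_j}\qquad(1\le j\le k),
\]
and put $F_0(y)=-\infty$ and $F_{k+1}(y)=\infty$. By Lemmas \ref{lem:cert} and \ref{lem:gate}, the following hold at $y=\rho$ for $0\le j\le k$:
\begin{align*}
d_{S_j}(u)+y_u&\le F_j(y)&&\text{for }u\in S_j,\\
F_j(y)&<F_{j+1}(y),\\
F_{j+1}(y)&\le d_{S_j}(v)+y_v&&\text{for }v\notin S_j.
\end{align*}
Those of these statements that involve an infinite quantity, or compare a quantity with itself, hold for every $y$. Each of the others compares two of the numbers $d_{S_j}(v)+y_v$ at distinct vertices. By genericity it is strict at $\rho$, so it follows from $\Sigma(\rho)$.

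Thus all the statements hold for every solution $y$. The intervals $[F_j(y),F_{j+1}(y))\cap\R$ are then nonempty and cover $\R$. On the $j$th of them, $\Reach(F,y)=S_j$ by Lemma \ref{lem:cert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:table}, part 1]
By Lemmas \ref{lem:trace} and \ref{lem:ties}, it suffices to count the tuples of profiles of generic heuristics on the $N$ instances. For each such tuple, fix a generic $\rho$ that produces it. Adding a constant to all entries changes neither profiles nor genericity, so assume $\rho\ge0$. There are finitely many tuples, so there is one $\eta>0$ such that each chosen $\rho$ satisfies all of $\Sigma(\rho)$ with slack at least $\eta$.

\textbf{Encoding.} Consider the polyhedron of vectors $y\ge0$ that satisfy $\Sigma(\rho)$ with slack at least $\eta$. It is nonempty and contains no line, so it has a vertex $y^*$. By Lemma \ref{lem:system}, $y^*$ determines the tuple of profiles. In turn, $y^*$ is the unique solution of $n$ tight constraints. Each is either $y_v=0$, or an equation
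\[
d_S(u)+y_u+\eta=d_S(v)+y_v
\]
specified by a rooted instance, two vertices, and a set $S$.

\textbf{Counting.} There are $Nn$ rooted instances. So there are at most $(Nn^3+n)^n$ ways to specify the $n$ constraints apart from their sets $S$. These sets all belong to chains of the same heuristic $\rho$, and hence form a realizable tuple. Lemma \ref{lem:core} leaves $2^{O(n\log n)}$ choices for them. The number of tuples of traces is therefore at most $(Nn^{C})^n$ for an absolute constant $C$.

If the instances are shattered, then $2^N\le(Nn^C)^n$. For $y=N/n$ this gives $y\le\log y+(C+1)\log n$, so $N=O(n\log n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both constructions store a string of bits in the heuristic and use one instance to read each bit. Vertices not mentioned in an instance are isolated in it.

\subsection{Tables}

\begin{proof}[Proof of Theorem \ref{thm:table}, part 2]
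Let $m\ge4$ be the largest power of two with $8m\le n$, and put $D=m+1$. We use the $7m+2$ vertices
\[
s,\quad t,\quad a_0,\dots,a_{m-1},\quad b_1,\dots,b_{4m},\quad u_i^0,u_i^1\ \ (1\le i\le m).
\]

\textbf{Instances.} For $1\le i\le m$ and $1\le k\le\log m$, let $r[k]$ denote the $k$th binary digit of $r$. The instance $x_{i,k}$ has
\begin{itemize}
\item for each $0\le r<m$, an edge $s\to a_r$ of weight $0$ and an edge $a_r\to u_i^{r[k]}$ of weight $(m-r)D$;
\item an edge $u_i^0\to t$ of weight $0$;
\item a path $u_i^1\to b_1\to\dots\to b_{4m}\to t$ whose last edge has weight $2mD$ and whose other edges have weight $0$.
\end{itemize}

\textbf{Heuristics.} Put $K=3mD$. For $y\in\{0,\dots,m-1\}^m$ define
\[
\rho_{a_r}=K+mD+r+1,\qquad \rho_{u_i^0}=\rho_{u_i^1}=K+y_iD,
\]
and let all other entries be zero.

\textbf{Execution.} On $x_{i,k}$, A* expands $s$ and then takes $a_0,a_1,\dots$ in order. Expanding $a_r$ gives $u_i^{r[k]}$ a new label of priority $K+(m+y_i-r)D$. For $r<y_i$, this exceeds the priority of every $a$-vertex. For $r=y_i$ it is smaller than all of them, so the next vertex selected is $u_i^{y_i[k]}$. All labels on the route from there to $t$ have priority at most $K$, so A* follows this route and stops.

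If $y_i[k]=0$, the returned cost is at most $mD$ and there are at most $m+3\le2m$ iterations. If $y_i[k]=1$, the cost is at least $2mD$ and there are at least $4m$ iterations. The bits $y_i[k]$ can be chosen independently. So the $m\log m=\Omega(n\log n)$ instances are well shattered, with $H=3mD$ for the cost and $H=6m$ for the number of iterations.
\end{proof}

\subsection{Affine families}

We now store $\Omega(\log^2n)$ bits in one real parameter $\lambda$. It is convenient to describe the graphs in terms of deadlines.

\begin{definition}[Course]
A \emph{course} is a sequence of layers. Each layer is a finite set of \emph{options}. Each option has a real \emph{delay} and a \emph{deadline} that is an affine function of $\lambda$. A traveler who enters a layer at time $g$ may use any option whose deadline is at least $g$, and then enters the next layer at time $g$ plus the delay.
\end{definition}

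Arriving earlier never removes an option. The earliest exit from a course is therefore obtained by taking the smallest available delay in each layer, and we call it the \emph{exit time}.

Let $m\ge2$ be a power of two, and put $J=\log m$ and $B=8m$. We only use parameters of the form
\[
\lambda=\sum_{j=1}^Jr_jB^{-j},\qquad r_j\in\{0,\dots,m-1\}.
\]
Write $\lambda_j=\sum_{i\le j}r_iB^{-i}$ for the sum of the first $j$ terms. Then
\begin{equation}\label{eq:tail}
0\le\lambda-\lambda_j\le\frac{m-1}{B-1}B^{-j}<\frac{B^{-j}}8 .
\end{equation}
Lemma \ref{lem:course} reads one more digit of $\lambda$ at the price of doubling the number of layers.

\begin{lemma}\label{lem:course}
Let $1\le j\le J$, $\sigma\in\{-1,1\}$ and $\varphi:\{0,\dots,m-1\}\to\{0,1\}$. There is a course $C(j,\sigma,\varphi)$ with $2^j-1$ layers of $m$ options such that, for every $\lambda$ as above and every entry time $g$ with $|g|\le B^{-j}/4$, the exit time is
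\[
g+\sigma\lambda_j+\varphi(r_j)B^{-j}/2 .
\]
\end{lemma}
\begin{proof}
We use induction on $j$, letting $C(0,\sigma,0)$ be the empty course, whose exit time is $g=g+\sigma\lambda_0$. Put $\varepsilon=B^{-j}$. The course has three parts.

\textbf{Canceling the earlier digits.} The first part is $C(j-1,-\sigma,0)$. Its exit time is $g-\sigma\lambda_{j-1}$.

\textbf{Reading the next digit.} The second part is one layer. For $0\le r<m$, option $r$ has deadline $-\sigma\lambda+\sigma r\varepsilon+\varepsilon/2$ and delay $\sigma r\varepsilon+\varphi(r)\varepsilon/2$. It is available exactly when
\[
\sigma(r_j-r)\varepsilon\le\varepsilon/2-g-\sigma(\lambda-\lambda_j).
\]
By \eqref{eq:tail}, the right side lies strictly between $0$ and $\varepsilon$. So the available options are those with $\sigma r\ge\sigma r_j$, and among them $r=r_j$ has the smallest delay. The exit time is
\[
g':=g-\sigma\lambda_{j-1}+\sigma r_j\varepsilon+\varphi(r_j)\varepsilon/2 .
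\]

\textbf{Restoring the earlier digits.} For the third part, take $C(j-1,\sigma,0)$, double all its delays and deadlines, and then add $-\sigma\lambda$ to every deadline. Entering this course at time $g'$ corresponds to entering the original at time $(g'+\sigma\lambda)/2$. We have
\[
|g'+\sigma\lambda|\le\varepsilon/4+m\varepsilon+(m-1)\varepsilon+\varepsilon/2\le2m\varepsilon=B^{-(j-1)}/4 .
\]
The induction hypothesis applies, so the third part adds $2\sigma\lambda_{j-1}$ to the time. This gives the stated exit time, with $2(2^{j-1}-1)+1$ layers in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Let $m\ge2$ be the largest power of two with $4pm^3\le n$. For $1\le i\le p$ and $1\le j,k\le J$ we build an instance that reads the bit $r_j[k]$ of $\lambda=\theta_i$.

\textbf{Courses.} Take $C(j,1,\varphi)$ with $\varphi(r)=r[k]$. Append a layer with a single option, of deadline $\lambda+B^{-j}/4$ and delay $0$. By Lemma \ref{lem:course} and \eqref{eq:tail}, a traveler entering at time $0$ can complete this course if and only if $r_j[k]=0$. We may add a constant to all delays of one layer and to all deadlines of later layers without changing this. So assume all delays are positive.

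\textbf{Instances.} Place a junction vertex before and after each layer, shared between consecutive layers. The first junction is $s$ and the last is $t$. Each option becomes a vertex, with an edge of weight $0$ from the preceding junction and an edge to the next junction whose weight is its delay. Choose $H$, common to all instances, so that every path through a course has length at most $H/3$. Add a vertex $z$, an edge $s\to z$ of weight $0$, and an edge $z\to t$ of weight $H$.

Different instances use disjoint sets of vertices apart from $s$ and $t$. The total number of vertices is at most $2+pJ^2(m^2+m+1)\le4pm^3\le n$.

\textbf{Heuristics.} An option with deadline $\delta$ gets the heuristic value $H-\delta(\theta_i)$. Each vertex $z$ gets $H+\eta$, and all other vertices get $0$. This defines one affine map of $\theta$. A label at an option has priority at most $H$ exactly when it meets the deadline. There are finitely many paths and finitely many parameters in use, so we can choose $\eta>0$ such that every label missing its deadline has priority greater than $H+\eta$.

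\textbf{Execution.} If the course can be completed, then $\beta(s,t)\le H$. Were $z$ ever selected, Lemma \ref{lem:progress} would give $g_t+\rho_t<H+\eta$ at that time. This is impossible, since $t$ stays open from the moment $g_t$ is finite. So the returned path avoids $z$ and costs at most $H/3$.

Suppose the course cannot be completed. While $z$ is open, A* selects no label that misses its deadline, so it creates no label at $t$. It therefore selects $z$. Then $t$ has priority $H$ and is selected next, and the returned cost is $H$.

The $pJ^2=\Omega(p\log^2(n/p))$ bits can be chosen independently, so these instances are well shattered.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of main results}

Tables of heuristic values for A* with reopening have pseudo-dimension $\Theta(n\log n)$, regardless of the precision of the edge weights. Affine families with $p\le n^{0.99}$ parameters have pseudo-dimension $\Theta(p\log^2n)$ in the worst case. Because the lower bounds hold with a constant margin, these are also the worst-case numbers of samples for uniform convergence at constant confidence and accuracy $H/4$. The exponential length of executions costs almost nothing in samples, because each execution is determined by $n$ orderings.

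\subsection{Variants of the model}

Nothing in the upper bounds requires the instances to share a start or a goal. If a separate table is learned for each goal, we can apply Theorem \ref{thm:table} to the instances with each goal and multiply the counts. The pseudo-dimension is then $O(n^2\log n)$ for these $n^2$ parameters.

Sakaue and Oki also allow a variant of A* that never reopens an expanded vertex. Lemma \ref{lem:progress} fails for that variant, and we make no claim about it.

\subsection{Limits of the lower bounds}

Both of our constructions use inadmissible heuristics, and we have not determined the pseudo-dimension when every heuristic must be admissible on every instance. The lower bounds also concern uniform convergence. They do not rule out learners that optimize a particular measure from fewer samples.

Finally, for instance-independent affine families with $p\le n/32$, our results place the worst case between $\Omega(p\log^2(n/p))$ and $O(\min\{p\log^2n,\ n\log n\})$. These bounds differ when $p=n^{1-o(1)}$. It would be interesting to know how the cost per parameter falls from $\log^2n$ to $\log n$ in that range.

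\end{document}
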